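\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rave}{r_{\textup{ave}}}
\newcommand{\rworst}{r_{\textup{worst}}}

\begin{document}

\title{On D2D Caching with Uncoded Placement:\\ A Counterexample, and a Short Proof\\ for Fixed Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study device-to-device (D2D) caching with uncoded placement and one-shot delivery. Yapar, Wan, Schaefer and Caire stated formulas for the minimum average load (under uniform demands) and the minimum peak load in this model. We show that both formulas are false in general: a scheme with two files and five users beats them. We then give a short proof that both are correct for all parameters under one more assumption, namely that the user from whom a receiver obtains a given bit does not depend on the demands. Without this assumption, we determine exactly the parameters for which the average-load formula holds.
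\end{abstract}

\section{Introduction}

Caching moves network traffic away from busy hours. Users store parts of a file library in a \emph{placement phase}, before their requests are known, and obtain the rest of their requested files in a \emph{delivery phase}. In a device-to-device (D2D) network, all delivery traffic comes from the users' own caches.

For a server on a shared link, Maddah-Ali and Niesen (MAN) \cite{man} showed how one binary sum can serve many users. Yu, Maddah-Ali and Avestimehr \cite{yma} removed the sums that become redundant when requests repeat. Their scheme is optimal under uncoded placement \cite{wtp,yma}.

Ji, Caire and Molisch \cite{jcm} adapted the MAN scheme to D2D networks. With at least as many files as users, their peak load is optimal under uncoded placement, as shown by Krishnan, Natarajan and Lalitha \cite{knl}. Yapar, Wan, Schaefer and Caire \cite{source,long} combined the schemes of \cite{jcm} and \cite{yma}. Their main theorem \cite[Theorem~1]{source} asserts that the combination has the least average load among all \emph{one-shot} schemes with uncoded placement, in which each missing bit is decoded from the transmission of a single user. Their Theorem~2 asserts the same for the peak load.

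\paragraph*{\textbf{Contributions}}
Our aim was a simpler proof of that main theorem. No proof at full strength exists, because the theorem is false. Example~\ref{ex:five}, which can be checked by hand, contradicts Theorems~1 and~2 of \cite{source}. The error is in \cite[Lemma~2]{source}; see Remark~\ref{rem:error}.

We prove two replacements. First, both formulas are exact for all parameters among one-shot schemes with uncoded placement and \emph{fixed senders}, a class that contains the scheme of \cite{source}. The proof occupies Sections~\ref{sub:basic}, \ref{sub:given} and~\ref{sub:fixed}. One change of variables replaces the combinatorial decoding identity of \cite[Lemma~1]{yma}, and one probability replaces the coefficient computations in the converse of \cite{source}. Second, in the original one-shot model, we find all parameters for which the average-load formula is correct. For the other parameters we prove that the optimum is strictly smaller, but we do not determine it. All proofs are self-contained.

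\section{Problem Setting}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise addition modulo~$2$. For integers $x,y\ge0$, we put $\binom xy=0$ when $x<y$.

\subsection{D2D Caching Problem Setting}
There are $K\ge2$ users and $N$ files $W_1,\dots,W_N$, each of $F$ bits. All bits are independent and uniform. The placement is uncoded throughout: each user stores at most $MF$ library bits, where $t:=KM/N\in[1,K]$. Let $\Vc_b$ be the set of users that store bit $b$. It must be nonempty, and we call $|\Vc_b|$ the \emph{level} of $b$. The sub-file $W_{q,\Vc}$ consists of the bits of $W_q$ with $\Vc_b=\Vc$.

Given a demand $\bd\in[N]^K$, each user $i$ broadcasts a function $X_i$ of its cache, of length $R_i(\bd)F$. Each user $k$ must then recover $W_{d_k}$. The load is $R(\bd)=\sum_iR_i(\bd)$.

\begin{definition}[One-shot delivery and fixed senders]
A scheme is \emph{one-shot} \cite[Definition~1]{source} if, for every $\bd$, every user $k$ and every bit $b$ of $W_{d_k}$ with $k\notin\Vc_b$, there is a user $i=\sigma_{\bd}(b,k)$ such that $X_i$ and the cache of $k$ determine $b$. It has \emph{fixed senders} if, moreover, $\sigma_{\bd}(b,k)$ can be chosen not to depend on $\bd$.
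\end{definition}

Note that $i\in\Vc_b$, since otherwise $b$ is independent of the caches of $i$ and $k$.

Let $R^*_{\textup{ave,o}}$ and $R^*_{\textup{worst,o}}$ be the infima of $\E_{\bd}[R(\bd)]$ and $\max_{\bd}R(\bd)$ over all one-shot schemes and file sizes, with $\bd$ uniform on $[N]^K$. Define $R^*_{\textup{ave,f}}$ and $R^*_{\textup{worst,f}}$ likewise for fixed senders. In constructions, $F$ is as divisible as needed, and irrational $t$ are approached from below.

As in \cite{yma}, a \emph{type} is an orbit of demands under relabelling of users and files. We write $n_i=n_i(\bd)$ for the number of distinct files requested by the users other than $i$; this is $N_{\textup e}(\bd_{\backslash\{i\}})$ in \cite{source}.

\section{Main Results}

For $\tau\in[K]$, put
\begin{equation}\label{eq:r}
r_{\bd}(\tau):=\frac{\binom{K-1}{\tau}-\frac1K\sum_{i=1}^K\binom{K-1-n_i}{\tau}}{\binom{K-1}{\tau-1}}
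=\frac1K\sum_{i=1}^K\sum_{j=1}^{n_i}\frac{\binom{K-\tau}{j}}{\binom{K-1}{j}}.
\end{equation}
The two forms agree because $\binom{K-1}{\tau}-\binom{K-1-n}{\tau}=\sum_{j=1}^n\binom{K-1-j}{\tau-1}$ by Pascal's rule, and $\binom{K-1-j}{\tau-1}\binom{K-1}{j}=\binom{K-\tau}{j}\binom{K-1}{\tau-1}$.

Extend $r_{\bd}$ to $[1,K]$ by linear interpolation. It depends only on the type of $\bd$. It is nonincreasing and convex, since the decrements $\binom{K-\tau-1}{j-1}$ of $\binom{K-\tau}{j}$ are nonnegative and nonincreasing in $\tau$. Let
\[
\rave(t):=\E_{\bd}[r_{\bd}(t)],\qquad \rworst(t):=\max_{\bd}r_{\bd}(t).
\]
By \eqref{eq:r}, one demand attains the maximum for all $t$: it requests as many files as possible and, subject to that, as few as possible exactly once. So both functions are the lower convex envelopes of their values at integers. Theorems~1 and~2 of \cite{source} are the claims $R^*_{\textup{ave,o}}=\rave(t)$ and $R^*_{\textup{worst,o}}=\rworst(t)$.

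\begin{theorem}[Fixed senders]\label{thm:fixed}
Under uncoded placement and one-shot delivery with fixed senders, for all $N\ge1$, $K\ge2$ and $t\in[1,K]$,
\[
R^*_{\textup{ave,f}}=\rave(t),\qquad R^*_{\textup{worst,f}}=\rworst(t).
\]
\end{theorem}

\begin{theorem}[Average load]\label{thm:ave}
Under uncoded placement, one-shot delivery and uniform demands, $R^*_{\textup{ave,o}}=\rave(t)$ in each of the following cases:
\begin{center}
(a) $N=1$ or $t\ge K-1$;\qquad (b) $t=1$;\qquad (c) $K\le4$ and $t\le2$.
\end{center}
In every other case, $R^*_{\textup{ave,o}}<\rave(t)$.
\end{theorem}

\begin{theorem}[Worst-case load]\label{thm:worst}
Under uncoded placement and one-shot delivery, $R^*_{\textup{worst,o}}=\rworst(t)$ in cases (a)--(c), and also when $N\ge K$. For $(N,K,t)=(2,5,2)$, however, $R^*_{\textup{worst,o}}\le6/5<5/4=\rworst(t)$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:conv}.

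\section{Achievable D2D Coded Caching Schemes}\label{sec:ach}

\subsection{Achievability of $r_{\bd}(t)$ with Fixed Senders}\label{sub:basic}

The following lemma is the delivery result of \cite{yma}, where the idea of choosing leaders also originates. We prove it by a change of variables.

\begin{lemma}\label{lem:multi}
Let $\Lc$ be a set of $L$ users that request $n$ distinct files, and let $\tau\ge1$. Suppose a user outside $\Lc$ stores equally long blocks $w_{q,\Tc}$, one for each of these files $q$ and each $\Tc\subseteq\Lc$ of size $\tau-1$. Suppose the users in $\Tc$ also store $w_{q,\Tc}$. Then $\binom L\tau-\binom{L-n}\tau$ binary sums of these blocks suffice for every $k\in\Lc$ to recover all $w_{d_k,\Tc}$.
\end{lemma}

\begin{IEEEproof}
Treat each bit position separately, so that $w_{q,\Tc}\in\mathbb F_2$. Work with polynomials over $\mathbb F_2$ in variables $z_k$, $k\in\Lc$, subject to $z_k^2=0$. The monomials $z_{\Sc}=\prod_{k\in\Sc}z_k$ form a basis of this ring. Put
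\[
e_q=\sum_{k\in\Lc:\,d_k=q}z_k,\qquad w_q=\sum_{\Tc}w_{q,\Tc}z_{\Tc},\qquad Y=\sum_qe_qw_q.
\]
For $|\Sc|=\tau$, the coefficient of $z_{\Sc}$ in $Y$ is the MAN sum $\bigoplus_{k\in\Sc}w_{d_k,\Sc\setminus\{k\}}$. Each $k\in\Sc$ stores all its terms except its own. It therefore suffices to convey $Y$.

For each $q$, choose a \emph{leader} $u_q\in\Lc$ that requests $q$. Since $e_q^2=0$, substituting $e_q$ for $z_{u_q}$, for all $q$, defines a ring homomorphism $\phi$. In characteristic $2$ we have $\phi(e_q)=z_{u_q}$, so $\phi$ is its own inverse. Now
\[
\phi(Y)=\sum_qz_{u_q}\phi(w_q)
\]
involves only the $\binom L\tau-\binom{L-n}\tau$ monomials of degree $\tau$ that contain a leader. The sender broadcasts their coefficients, and the receivers apply $\phi$ to get $Y$.
\end{IEEEproof}

\subsubsection{Placement phase}
Let $t$ be an integer. As in \cite{man}, divide each file equally into the sub-files $W_{q,\Vc}$ with $|\Vc|=t$. Each user then stores $NFt/K=MF$ bits. As in \cite{jcm}, cut each sub-file into $t$ equal pieces $W^i_{q,\Vc}$, labelled by $i\in\Vc$.

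\subsubsection{Delivery phase}
User $i$ applies Lemma~\ref{lem:multi} with $\Lc=[K]\setminus\{i\}$, $\tau=t$ and $w_{q,\Tc}=W^i_{q,\Tc\cup\{i\}}$. This is the decomposition into $K$ shared links used in \cite{source}. A piece labelled $i$ always comes from user $i$, so the senders are fixed. A file has $t\binom Kt=K\binom{K-1}{t-1}$ pieces, so the load is $r_{\bd}(t)$.

For non-integer $t$, use the schemes for $\lfloor t\rfloor$ and $\lceil t\rceil$ on complementary parts of each file (memory sharing). We call the result the \emph{basic scheme}. It gives the upper bound in every equality of Theorems~\ref{thm:fixed}--\ref{thm:worst}.

\subsection{Two Examples with Load below $r_{\bd}(t)$}

In the rest of this section, $N\ge2$ and $\bd=(1,1,2,\dots,2)$. Thus users $1,2$ request $A:=W_1$ and the others request $B:=W_2$. All other demands are served by the basic scheme. We abbreviate $W_{1,\{i,j\}}$ to $A_{ij}$, and so on.

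\begin{example}\label{ex:five}
Let $K=5$, $t=2$ and $F=20$. Each file has ten sub-files of two bits, such as $A_{ij}=(A^i_{ij},A^j_{ij})$, which users $i$ and $j$ store. Every $n_i$ is $2$, so $r_{\bd}(2)=(6-1)/4$, which corresponds to $25$ bits.

Instead, let each user $a\in\{1,2\}$ send the three bits
\[
B^a_{12},\qquad B^a_{a3}\oplus B^a_{a4},\qquad B^a_{a4}\oplus B^a_{a5}.
\]
Let each user $i\in\{3,4,5\}$, with $\{j,l\}=\{3,4,5\}\setminus\{i\}$, send the six bits
\begin{gather*}
A_{1i}\oplus A_{2i}\ \text{(two bits)},\qquad B^i_{ij}\oplus B^i_{il},\\
B^i_{1i}\oplus B^i_{2i},\qquad B^i_{2i}\oplus A^i_{ij},\qquad A^i_{ij}\oplus A^i_{il}.
\end{gather*}
Decoding is one-shot, as follows.
\begin{itemize}
\item Each of users $3,4,5$ stores one of $B^a_{a3},B^a_{a4},B^a_{a5}$. From $X_a$ it learns all three, and $B^a_{12}$.
\item Each user other than $i$ stores one of $B^i_{1i},B^i_{2i},A^i_{ij},A^i_{il}$. From the second line of $X_i$ it learns all four.
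\item From the first line of $X_i$, users $1,2$ learn $A_{1i},A_{2i}$, and users $j,l$ learn $B^i_{ij},B^i_{il}$.
\end{itemize}
This covers every missing bit and uses $2\cdot3+3\cdot6=24$ bits.
\end{example}

For $N=2$ (so $M=4/5$), there are $20$, $10$ and $2$ demands in which the requests split as $3+2$, $4+1$ and $5+0$. Their values of $r_{\bd}(2)$ are $25/20$, $23/20$ and $15/20$. After relabelling, Example~\ref{ex:five} serves all demands of the first type. Hence
\[
R^*_{\textup{ave,o}}\le\frac{37}{32}<\frac{38}{32}=\rave(2),\qquad
R^*_{\textup{worst,o}}\le\frac65<\frac54=\rworst(2).
\]

\begin{example}\label{ex:four}
Let $K=4$ and $F=16$. Give two bits to each sub-file of level $2$, and one bit to each sub-file of level $3$. This is the basic placement for $t=9/4$, and $r_{\bd}(9/4)=\frac34\cdot1+\frac14\cdot\frac13=\frac56$. Let
\begin{align*}
X_1&=(B_{13}\oplus B_{14},\ B^1_{12}\oplus A_{134}),& X_3&=(A_{13}\oplus A_{23},\ A^3_{34}\oplus B_{123}),\\
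X_2&=(B_{23}\oplus B_{24},\ B^2_{12}\oplus A_{234}),& X_4&=(A_{14}\oplus A_{24},\ A^4_{34}\oplus B_{124}).
\end{align*}
User $1$ obtains $A_{234}$ from $X_2$, obtains $A_{23},A^3_{34}$ from $X_3$, and obtains $A_{24},A^4_{34}$ from $X_4$. The other users are symmetric. The load is $12/16<5/6$.
\end{example}

\subsection{The Strict Inequality in Theorem~\ref{thm:ave}}

Let $K\ge5$, $\Bc=\{3,\dots,K\}$ and $m=|\Bc|=K-2$. Keeping the basic placement, we beat $r_{\bd}(t)$ for each integer $t$ with $2\le t\le m$. Lengths are measured in sub-files.

\subsubsection{The case $2\le t<m$}
Consider the $\binom m{t-1}$ sets $\Gc$ of $t+1$ users that contain $\{1,2\}$. Call the sub-files $W_{d_k,\Gc\setminus\{k\}}$, $k\in\Gc$, \emph{special}.

First run the basic scheme with the special sub-files replaced by zeros. For sender $i$, the coefficient of $z_{\Gc\setminus\{i\}}$ in $Y$ now vanishes for every such $\Gc$ containing $i$. These are exactly the degree-$t$ monomials of largest degree in $z_1,z_2$. Since $\phi$ preserves that degree, their coefficients in $\phi(Y)$ vanish too. Each of them contains the leader for $A$, so each was transmitted and can now be omitted. This saves $t+1$ pieces for each $\Gc$, or $(1+\frac1t)\binom m{t-1}$ in total.

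Next cut each special sub-file afresh, into $t-1$ equal pieces. A special sub-file of $A$ is stored by $t-1$ users of $\Bc$; label its pieces by these users. A special sub-file of $B$ is stored by $t-2$ users of $\Bc$; label its pieces by these users and user $1$. For each $\Gc$, every $i\in\Gc\cap\Bc$ sends
\[
\bigoplus_{k\in\Gc\setminus\{i\}}W^i_{d_k,\Gc\setminus\{k\}}.
\]
This delivers all pieces with labels in $\Bc$, at cost $\binom m{t-1}$. User $1$ delivers the pieces labelled $1$ by Lemma~\ref{lem:multi}, with $\Lc=\Bc$, $n=1$ and $\tau=t-1$. That costs $\frac1{t-1}\binom{m-1}{t-2}=\frac1m\binom m{t-1}$.

The scheme is one-shot, and the net saving is $(\frac1t-\frac1m)\binom m{t-1}>0$.

\subsubsection{The case $t=m$}
The basic scheme costs $K(K-1)/t=m+3+\frac2m$. Write $A[k,l]$ and $B[k,l]$ for the sub-files stored by everyone except $k$ and $l$.

User $1$ sends $\bigoplus_{j\in\Bc}B[2,j]$ and user $2$ sends $\bigoplus_{j\in\Bc}B[1,j]$. This gives $B[1,j]$ and $B[2,j]$ to each $j\in\Bc$. Divide every other sub-file equally among the users of $\Bc$ that store it. Each $i\in\Bc$, with $\Lc=\Bc\setminus\{i\}$, forms the following strings.
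\begin{itemize}
\item $P_j=A[1,j]^i\oplus A[2,j]^i$ for $j\in\Lc$, each of length $\frac1{m-1}$.
\item $Q$, the concatenation of $A[1,2]^i$ and all but one of the $P_j$. Its length is $\frac1m+\frac{m-2}{m-1}<1$, and we pad it with zeros to length $1$.
\item $Z$, the message of Lemma~\ref{lem:multi}, with $n=1$ and $\tau=m-2$, that delivers the pieces $B[j,l]^i$, $j,l\in\Lc$, to $\Lc$. It has $m-2$ blocks of length $\frac1{m-2}$.
\end{itemize}
User $i$ sends $\bigoplus_{j\in\Lc}P_j$ and $Q\oplus Z$.

A user $j\in\Lc$ knows $A[1,2]$ and every $P_l$ with $l\ne j$. It finds $P_j$, then $Q$, then $Z$, and so its pieces labelled $i$. Users $1,2$ compute $Z$ from their caches. They find $Q$, then every $P_j$, and so their pieces labelled $i$. The scheme is one-shot. Since $m\ge3$, its cost is
\[
2+m\Big(1+\frac1{m-1}\Big)=m+3+\frac1{m-1}<m+3+\frac2m.
\]

\subsubsection{All remaining memory sizes}
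The demand $\bd$ has positive probability. Hence $R^*_{\textup{ave,o}}<\rave$ at the integers $2\le t\le K-2$ when $K\ge5$, and at $t=9/4$ when $K=4$. The function $\rave$ is affine on each interval $[\tau,\tau+1]$. Memory sharing with the basic scheme at the endpoints therefore extends a strict inequality at any point of this interval to its whole interior. For $N\ge2$, this covers $1<t<K-1$ when $K\ge5$, and $2<t<3$ when $K=4$. These are exactly the cases outside (a)--(c).

\begin{remark}
Grouping multicast sums by how many of their users request each file appears in Zhang and Tian \cite{zt}. Choosing transmitters within user groups and splitting sub-files unevenly appears in Zhang, Caire and Ji \cite{zcj}, where it reduces subpacketization at the load of \cite{jcm}. Here the groups depend on the demand, and the load itself decreases.
\end{remark}

\section{Converse Bounds}\label{sec:conv}

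\subsection{Converse Bound for a Given Demand}\label{sub:given}

Fix a one-shot scheme and a demand $\bd$. A \emph{list for $i$} is a sequence $(u_1,\dots,u_{n_i})$ of users other than $i$ with distinct requests. It \emph{reaches $k$ before $\Vc$} if, for some $j$, we have $u_j=k$ and $u_1,\dots,u_j\notin\Vc$. The next lemma is the acyclic index coding bound \cite{index}, in the form used in \cite{wtp,yma,source}.

\begin{lemma}\label{lem:acyclic}
For any list for $i$, the length of $X_i$ is at least the number of pairs $(b,k)$ such that $b$ is a bit of $W_{d_k}$, the list reaches $k$ before $\Vc_b$, and $\sigma_{\bd}(b,k)=i$.
\end{lemma}

\begin{IEEEproof}
The counted bits are distinct, because the listed users request distinct files. Fix all other library bits. The cache of $u_j$ contains only fixed bits and bits counted for $u_1,\dots,u_{j-1}$. By induction on $j$, the codeword $X_i$ determines the bits counted for $u_j$. So $X_i$ is an injective function of the counted bits.
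\end{IEEEproof}

Now choose the lists at random, by any rule that depends only on $(\bd,i)$ and respects relabelling of users and files. One such rule is the \emph{pruning rule} of \cite{source}: order the users other than $i$ uniformly at random, and keep the first requester of each file. Let $p_{\bd}(k,i,\Vc)$ be the probability that the list for $i$ reaches $k$ before $\Vc$. Averaging Lemma~\ref{lem:acyclic} and summing over $i$ gives
\begin{equation}\label{eq:given}
R(\bd)F\ge\sum_{q\in[N]}\ \sum_{b\in W_q}\ \sum_{k\notin\Vc_b:\,d_k=q}p_{\bd}\big(k,\sigma_{\bd}(b,k),\Vc_b\big).
\end{equation}

\subsection{Converse Bound for Fixed Senders}\label{sub:fixed}

From now on, $\bd$ is uniform on one type, and $r$ is the function $r_{\bd}$ of that type. We aim to show
\begin{equation}\label{eq:goal}
\E[R(\bd)]\ge r(t).
\end{equation}
Averaging \eqref{eq:goal} over types gives the lower bound $\rave(t)$. Applying it to a maximizing type gives the lower bound $\rworst(t)$.

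\begin{lemma}\label{lem:prob}
For any fixed file $q$, set $\Vc$ of size $\tau$, and users $i\in\Vc$ and $k\notin\Vc$,
\[
\E\big[\mathbf 1\{d_k=q\}\,p_{\bd}(k,i,\Vc)\big]=\frac{r(\tau)}{N(K-\tau)}.
\]
\end{lemma}

\begin{IEEEproof}
By symmetry in the users, given $n_i$ the list is a uniform sequence of $n_i$ distinct users other than $i$. For $j\le n_i$, its first $j$ entries avoid $\Vc$ with probability $\binom{K-\tau}j/\binom{K-1}j$. In that event, $u_j=k$ with probability $1/(K-\tau)$. By symmetry in the files, $d_k=q$ with probability $1/N$, whatever the list. Sum over $j$ and compare with \eqref{eq:r}, noting that $n_1,\dots,n_K$ have the same distribution.
\end{IEEEproof}

Let $x_\tau$ be the fraction of library bits of level $\tau$. Then $\sum_\tau x_\tau=1$ and $\sum_\tau\tau x_\tau\le t$. With fixed senders, Lemma~\ref{lem:prob} applies to each pair $(b,k)$ in \eqref{eq:given}. A bit of level $\tau$ has $K-\tau$ such users $k$, so it contributes $r(\tau)/N$ in expectation. This also holds for $\tau=K$, as $r(K)=0$. Since $r$ is convex and nonincreasing,
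\begin{equation}\label{eq:jensen}
\E[R(\bd)]\ge\sum_\tau x_\tau r(\tau)\ge r\Big(\sum_\tau\tau x_\tau\Big)\ge r(t).
\end{equation}
This completes the proof of Theorem~\ref{thm:fixed}.

\begin{remark}
Averaging over a type and applying Jensen's inequality follows \cite{yma}. The closest calculation to Lemma~\ref{lem:prob} that we know is Tuninetti's for a shared link with offline users \cite[proof of Theorem~1]{hotplug}. It also writes the load as a sum of avoidance probabilities, as in \eqref{eq:r}.
\end{remark}

\subsection{Converse Bound under One-Shot Delivery Alone}

We prove \eqref{eq:goal} for the remaining equalities in Theorems~\ref{thm:ave} and~\ref{thm:worst}. Call a level $\tau$ \emph{neutral}, for a given type and rule, if $p_{\bd}(k,i,\Vc)$ does not depend on $i\in\Vc$ whenever $|\Vc|=\tau$ and $k\notin\Vc$. For a bit of neutral level, we may replace its senders in \eqref{eq:given} by the fixed user $\min\Vc_b$. Lemma~\ref{lem:prob} then gives
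\begin{equation}\label{eq:neutral}
\E[R(\bd)]\ge\sum_{\tau\text{ neutral}}x_\tau r(\tau).
\end{equation}
If all levels are neutral, \eqref{eq:goal} follows as in \eqref{eq:jensen}. Levels $1$ and $K$ are always neutral. Under the pruning rule, so is level $K-1$: there $k$ must come first, which has probability $1/(K-1)$.

\subsubsection{Distinct requests}
Under the pruning rule, $p_{\bd}(k,i,\Vc)=1/|\Vc|$, so all levels are neutral. This settles the peak load for $N\ge K$, which is known even without the one-shot constraint \cite{knl}.

\subsubsection{Case (a)}
We use a cut-set bound from \cite{jcm}. User $k$ lacks at least $(1-t/K)F$ requested bits on average, and the other users' codewords must supply them. So $\E[R(\bd)-R_k(\bd)]\ge1-t/K$. Summing over $k$ gives $\E[R(\bd)]\ge(K-t)/(K-1)$. This equals $r(t)$, since in case (a) only the terms $j=1$ of \eqref{eq:r} contribute.

\subsubsection{Case (b)}
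Every bit is stored exactly once, so the senders are fixed.

\subsubsection{Case (c)}
For $K\le3$, all levels are neutral under the pruning rule. For $K=4$, only level $2$ is in question. Let $\Vc=\{i,j\}$, and let $k,l$ be the other two users. The pruned list for $i$ reaches $k$ before $\Vc$ exactly when $k$ comes first, or the order is $(l,k,j)$ and $d_l\ne d_k$, or the order is $(l,j,k)$ and $d_j=d_l\ne d_k$. Thus
\begin{equation}\label{eq:four}
6\,p_{\bd}(k,i,\{i,j\})=2+\mathbf 1\{d_l\ne d_k\}+\mathbf 1\{d_j=d_l\ne d_k\}.
\end{equation}
Exchanging $i$ and $j$ can change this only if file $d_l$ is requested exactly twice. For types with no such file, all levels are neutral.

Suppose some file is requested exactly twice. Then every $n_i\ge2$, so $r(1)\ge2$ and $r(2)=1$. We use another rule. If the three users other than $i$ have distinct requests, order them uniformly. Otherwise exactly two of them share a request; list one of this pair, chosen uniformly, followed by the third user.

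Now $p_{\bd}(k,i,\{i,j\})=1/2$ in all cases. With distinct requests, $k$ must precede $j$. If $k$ is in the pair, it must be the one chosen. If $k$ is the third user, then $j$ is in the pair and must not be chosen. So levels $1$ and $2$ are neutral.

Let $\ell$ be the affine function that agrees with $r$ on $[1,2]$. It is decreasing, and $\ell(3)=2-r(1)\le0$. For $t\le2$, \eqref{eq:neutral} gives
\[
\E[R(\bd)]\ge x_1r(1)+x_2r(2)\ge\sum_{\tau=1}^4x_\tau\ell(\tau)\ge\ell(t)=r(t).
\]
This completes the proofs of Theorems~\ref{thm:ave} and~\ref{thm:worst}.

\begin{remark}\label{rem:error}
The coefficient $a^{k,i}_{\Vc}$ of \cite{source} is $(K-1)!\,p_{\bd}(k,i,\Vc)$ for the pruning rule. Lemma~2 of \cite{source} thus asserts that every level is neutral. For $\bd=(1,1,2,2)$, however, \eqref{eq:four} gives $a^{1,2}_{\{2,3\}}=4$ and $a^{1,3}_{\{2,3\}}=3$. Example~\ref{ex:four} exploits this difference, as user $1$ receives all of $A_{23}$ from user $3$. By Lemma~\ref{lem:prob}, the coefficients do agree after averaging over demands, which is enough when the senders are fixed.
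\end{remark}

\section{Numerical Evaluations and Conclusions}

Table~\ref{tab} compares the formulas of \cite{source} with the one-shot loads achieved here for $N=2$. The improved delivery is used on the type of $(1,1,2,\dots,2)$, and the basic scheme on all other types.

\begin{table}[ht]
\centering
\caption{Claimed minima and achieved loads for two files}\label{tab}
\begin{tabular}{cc|cc|cc}
$K$&$t$&$\rave(t)$&achieved average&$\rworst(t)$&achieved peak\\\hline
$4$&$9/4$&$74/96$&$71/96$&$40/48$&$37/48$\\
$5$&$2$&$38/32$&$37/32$&$25/20$&$24/20$\\
$5$&$3$&$62/96$&$61/96$&$40/60$&$39/60$
\end{tabular}
\end{table}

Under uncoded placement, the formulas of \cite{source} give the exact trade-off for one-shot delivery with fixed senders. When the senders may depend on the demand, the average-load formula is exact only in cases (a)--(c). The achievability result of \cite{source} is unaffected. So is its factor-$2$ guarantee, whose proof in \cite{long} compares the achieved load with the shared-link optimum. We leave open the optimal one-shot average load outside cases (a)--(c), and the full range of validity of the peak-load formula.

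\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.
\bibitem{wtp} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' arXiv:1511.02256, 2015.
\bibitem{jcm} M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~849--869, 2016.
\bibitem{knl} P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.
\bibitem{source} \c{C}.~Yapar, K.~Wan, R.~F. Schaefer, and G.~Caire, ``On D2D caching with uncoded cache placement,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:2106.06635. Numbering follows the arXiv version.
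\bibitem{long} \c{C}.~Yapar, K.~Wan, R.~F. Schaefer, and G.~Caire, ``On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~12, pp.~8179--8192, 2019; arXiv:1901.05921.
\bibitem{zt} K.~Zhang and C.~Tian, ``Fundamental limits of coded caching: From uncoded prefetching to coded prefetching,'' arXiv:1704.07901, 2017.
\bibitem{zcj} X.~Zhang, G.~Caire, and M.~Ji, ``Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching,'' arXiv:2602.12220, 2026.
\bibitem{index} F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{hotplug} D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.
\end{thebibliography}

\end{document}
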